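# The Optimal Sample–Rate Tradeoff in Exact Discrete-to-Continuous Channel Simulation

Claude

*Autonomous unpublished manuscript*

## Abstract

A channel with $N$ inputs can be simulated exactly from a fixed pool of shared samples, at a rate that exceeds the mutual information by a penalty. For their permuted scheme with $m$ samples per input, Rowan, Phan and Khisti showed that this penalty vanishes as $m\to\infty$ when $N=2$, and left larger alphabets open. We determine the best worst-case penalty for every $N$, up to absolute constants. A new exact scheme uses $Nm$ samples, runs in polynomial time without permanents, and has penalty $O(1/m^2)$ uniformly over alphabet sizes, input distributions and channels. No scheme that selects its output from $Nm$ channel samples does better in the worst case. For each fixed channel, an exponentially small penalty is achievable. We also prove that the permuted scheme converges for every $N$, but that its penalty can be $\Omega(1/m)$ and does not vanish uniformly.

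## 1 Introduction

An encoder holding $X\sim P_X$ simulates a channel $P_{Y|X}$ by sending a message $M$, from which a decoder produces $Y\sim P_{Y|X}(\cdot\mid X)$. The two parties share randomness $W$ independent of $X$, and the aim is a small expected message length $\mathbb E[\ell(M)]$. General exact methods approach the lower bound $I(X;Y)$, but may inspect arbitrarily many shared samples.

For an input alphabet of size $N$, Rowan et al. (2026) removed this drawback. Their *permuted scheme* shuffles $m$ samples from each conditional distribution into a pool $\bar U^{Nm}$. The encoder picks a sample according to the posterior probability that it came from the current input. Their Theorems 1 and 2 bound the length in terms of $I(X;Y\mid\bar U^{Nm})$ and show that, for $N=2$, this quantity tends to $I(X;Y)$. No rate of convergence is given, and the selection probabilities are ratios of permanents.

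The gap between these two informations does not amortize: it is paid on every symbol, however long the block. We ask how small it can be made with $Nm$ samples. Our contributions are:

1. We construct the *balanced scheme*, which is exact, runs in polynomial time, and has penalty at most $C/m^2$ for an absolute constant $C$ (Theorem 1).
2. We prove a matching lower bound of $1/(729m^2)$ for every $N$. It holds even if the samples are drawn adaptively and the channel is fully known (Theorem 2).
3. For a fixed channel, we show that the optimal penalty decays exponentially in $m$, and no faster if the conditional distributions are mutually absolutely continuous and not all equal (Theorem 3).
4. We extend the convergence theorem for the permuted scheme to every $N$, and show that this scheme is suboptimal (Proposition 2).

Information quantities are in nats and message lengths are in bits. We write $[n]=\{1,\dots,n\}$, $U^n=(U_1,\dots,U_n)$ and $t_\pm=\max(\pm t,0)$. The norm is Euclidean, and $\preceq$ is the positive semidefinite order.

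## 2 Background and Related Work

**One-Shot Channel Simulation.** Greedy rejection sampling (Harsha et al., 2010) and the Poisson functional representation (PFR; Li and El Gamal, 2018) attain the mutual information up to a logarithmic term. Hill et al. (2026) and Li (2026) recently sharpened the lower-order terms. For continuous outputs, these methods have no deterministic bound on the number of samples. We use Li's bound to transmit a finite index.

**Multi-Shot Simulation with Finite Pools.** Sriramu et al. (2024) simulate binary-output channels with polar codes, and Rowan et al. (2026) combine this with the permuted scheme. The latter is the closest work to ours. Rowan and Khisti (2026) approach the rate $I(X;Y)$ for general inputs by importance resampling, but their output is only approximately correct. Zhao and Li (2026) treat binary-input symmetric-output channels by decomposing them into binary symmetric channels.

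**Reweighting Random Samples.** The convex hull of $n$ bounded iid vectors approximates their mean at scale $1/n$ in fixed dimension (Hayakawa et al., 2023; Hayakawa, 2026). Exact simulation also needs the weights to be unbiased. Our weights combine several known ideas: sample splitting for control variates (Avramidis and Wilson, 1993), martingale weights frozen near a boundary (Deville and Tillé, 2004; Lovett and Meka, 2015), the log-determinant potential (see Abbasi-Yadkori et al., 2011), and a leave-one-out bound for ridge regression (see Mourtada and Rosasco, 2022). Theorem 3 iterates the classical two-point decomposition of a centered distribution (see Obłój, 2004). The entropy argument in Proposition 2(a) is of the kind used for permutation mixtures by Han et al. (2025) and Liang and Han (2025).

## 3 One-Shot Simulation with a Fixed Sample Budget

Let $X\in[N]$, $N\ge2$, have probabilities $\pi_x>0$. The *modes* $P_{Y|X}(\cdot\mid x)$ have densities $f_x$ with respect to a $\sigma$-finite measure $\mu$. For a probability vector $\nu$, put $f_\nu=\sum_x\nu_xf_x$.

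**Definition 1.** In a *selection scheme with budget $n$*, the shared randomness $W$ consists of auxiliary randomness and samples $U_1,\dots,U_n$. Each $U_k$ is a fresh draw from one of the modes, chosen as a function of the earlier samples and the auxiliary randomness. On input $x$, the encoder selects $K=k$ with probability $w_{xk}(W)$, and the output is $Y=U_K$. The scheme is *exact* if $Y\sim f_x$ given $X=x$, for every $x$. Its *penalty* is
$$\Delta=I(X;K\mid W)-I(X;Y).$$

A draw from a mixture of modes counts as one sample, and samples may be left unused. For the permuted scheme with continuous outputs, $\Delta=I(X;Y\mid\bar U^{Nm})-I(X;Y)$. In general, since $X$ is independent of $W$,
$$\Delta\ \ge\ I(X;Y\mid W)-I(X;Y)\ =\ I(X;W\mid Y)\ \ge\ I(X;U^n\mid Y).\tag{1}$$

To transmit $K$, we use Theorem 8 of Li (2026). It states that, for a channel with mutual information $J$ bits, the PFR output has entropy less than $J+\log_2(J+4)+0.24$ bits given the shared randomness. For the finite-valued output $K$, PFR is the exponential race $K=\arg\min_kS_k/w_{xk}$, with $S_k$ iid $\mathrm{Exp}(1)$. Apply the theorem conditionally on $W$, use a Shannon code for $K$ given $(W,S^n)$, and apply Jensen's inequality. This gives
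$$\mathbb E[\ell(M)]\le J+\log_2(J+4)+1.24,\qquad J=\frac{I(X;Y)+\Delta}{\ln2}.\tag{2}$$
The task is therefore to make $\Delta$ small.

### 3.1 Balancing the Samples

Draw the samples iid from $f_\nu$, where $\nu$ has positive entries. Let $a_k$ be the probability vector with coordinates $a_{xk}=\nu_xf_x(U_k)/f_\nu(U_k)$. For measurable $\phi\ge0$,
$$\mathbb E[a_{xk}\phi(U_k)]=\nu_x\int\phi f_x\,d\mu,\qquad\text{so that}\quad\mathbb E[a_k]=\nu.\tag{3}$$

Suppose we could take $w_{xk}=q_ka_{xk}/\nu_x$, with weights $q_k$ that do not depend on $x$. The posterior of $X$ given $(K,W)$ would then be $P_{X|Y}(\cdot\mid U_K)$, and an exact scheme would have no penalty. These probabilities sum to one only if $\sum_kq_ka_k=\nu$. Equal weights typically miss this constraint by a relative error of order $m^{-1/2}$. The following procedure reduces the error to order $m^{-1}$ without introducing bias.

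> **Algorithm 1: Balancing.** The input is $a_1,\dots,a_{2n}$, divided into two halves of length $n$.
>
> 1. Set $q_k\leftarrow1$ for all $k$.
> 2. For $t=n+1,\dots,2n$, form
> $$\mathcal A_t=\{k<t:|q_k-1|\le4/5\},\qquad G_t=16I+\sum_{k\in\mathcal A_t}a_ka_k^\top,$$
> and, for each $k\in\mathcal A_t$, update $q_k\leftarrow q_k-2a_k^\top G_t^{-1}(a_t-\nu)$.
> 3. Repeat steps 1 and 2 with the halves exchanged. Return, for each sample, the average $q_k$ of its two weights.

**Lemma 1.** *Let $\mathcal H_k$ be generated by $U_k$ and the earlier samples of the same half. The returned weights satisfy*
$$0\le q_k\le2,\qquad\mathbb E[q_k\mid\mathcal H_k]=1,\qquad\mathbb E\Big\|\sum_{k=1}^{2n}q_ka_k-2n\nu\Big\|^2\le128N.$$

The last bound does not grow with $n$. The proof is in Appendix A.1.

### 3.2 The Balanced Scheme

The scheme is a sequence of rounds followed by a final stage. All samples are generated regardless of the input.

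**A round with parameter $s\ge14$.** Put $n=Ns$ and $\nu_x=(\pi_x+1/N)/2$.

1. Draw $2n$ iid samples from $f_\nu$ and run Algorithm 1.
2. Let $\chi_{xk}=1$ if the sum of $a_{xi}$ over the earlier samples of the same half is at most $2n\nu_x-1$. Otherwise let $\chi_{xk}=0$.
3. On input $x$, select $k$ with probability
$$w_{xk}=\frac{\chi_{xk}\,q_k\,a_{xk}}{8n\nu_x}.\tag{4}$$
With the remaining probability $1-A_x$, where $A_x=\sum_kw_{xk}$, move to the next stage.

In each half $\sum_k\chi_{xk}a_{xk}\le2n\nu_x$. Since $q_k\le2$, this ensures $A_x\le1$.

**The halving scheme $\mathsf H(S)$.** This serves the inputs in a set $S\subseteq[N]$ of size $L$. If $L=1$, output a draw from the only mode. Otherwise:

1. Take $\nu$ uniform on $S$, and draw $L$ iid samples from $f_\nu$. For $x\in S$, put $\tilde w_{xk}=a_{xk}\prod_{i<k}(1-a_{xi})$ and $A_x=\sum_k\tilde w_{xk}$.
2. Draw shared iid uniform variables $\xi_x\in[0,1]$, and let $S'=\{x\in S:\xi_x\ge A_x\}$. An input $x\notin S'$ selects $k$ with probability $\tilde w_{xk}/A_x$.
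3. If $0<|S'|\le L/2$, serve $S'$ by $\mathsf H(S')$ with fresh randomness. If $|S'|>L/2$, draw one fresh sample from each mode in $S'$ and let each input select its own.

**The balanced scheme $\mathsf B(m)$.** If $2\le m<700$, run $\mathsf H([N])$. Otherwise run a round with $s=\lfloor m/50\rfloor$, followed by an independent copy of $\mathsf B(m-2s)$.

**Proposition 1.** *The scheme $\mathsf B(m)$ is exact and has budget $Nm$.*

The proof is in Appendix A.2. Our main result, proved in Appendix A.3, bounds its cost.

**Theorem 1.** *Let $C=4\cdot10^6$. For every $N\ge2$, $m\ge2$, input distribution and channel, the balanced scheme has*
$$\Delta\le\frac{C}{m^2}.$$
*In particular, (2) holds with $J=(I(X;Y)+C/m^2)/\ln2$. The selection probabilities require $O(N^2m)$ density evaluations and $O(N^3m^2)$ arithmetic operations.*

The constant has not been optimized. The scheme uses the channel only by sampling the modes and evaluating their densities at the sampled points.

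### 3.3 Optimality of the Tradeoff

**Theorem 2.** *For every $N\ge2$ and $m\ge1$, there is a channel with uniform input and continuous output on which every exact selection scheme with budget $Nm$ satisfies*
$$\Delta\ge I(X;U^{Nm}\mid Y)\ge\frac1{729m^2}.$$

The proof is in Appendix B.1. Together, Theorems 1 and 2 show that the minimax penalty with $n\ge2N$ samples is $\Theta((N/n)^2)$, with absolute constants. The converse concerns Definition 1. It does not cover methods that transform samples, for example by using a symmetry of the channel.

The hard channel in Theorem 2 depends on $m$. If the channel is held fixed, faster decay is possible. Let $\Delta_m^*$ be the infimum of the penalty over exact selection schemes with budget $Nm$.

**Theorem 3.** *Fix an input distribution and a channel. There are $c_1,c_2>0$ such that $\Delta_m^*\le c_1e^{-c_2m}$ for all $m\ge2$. If the modes are mutually absolutely continuous and not all equal, there are also $c_3,c_4>0$ such that $\Delta_m^*\ge c_3e^{-c_4m}$ for all $m\ge1$.*

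The proof is in Appendix A.4. Its construction uses knowledge of the channel and rounds of up to $2^N$ samples, so it does not replace Theorem 1.

### 3.4 Comparison with the Permuted Scheme

Let $\Delta_m^{\rm perm}$ be the penalty of the permuted scheme with $m$ samples per mode.

**Proposition 2.**

*(a) For every $N$, input distribution and channel,*
$$\Delta_m^{\rm perm}\le\big(N\max_x\pi_x\big)\,\frac{2+\ln m}{2m}.$$

*(b) For every $N\ge2$, there is a channel with uniform input for which $\Delta_m^{\rm perm}\ge1/(16m)$ for all $m$.*

*(c) For every $m$, the supremum of $\Delta_m^{\rm perm}$ over alphabet sizes, input distributions and channels is at least $\ln2$.*

Part (a) proves Theorem 2 of Rowan et al. (2026) for all $N$, as they anticipated. Parts (b) and (c) show that no analysis of the permuted scheme could yield Theorem 1. The proof is in Appendix B.2.

## 4 Scaling to Long Blocklengths

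Consider $T$ iid channel uses, where each output is selected from its own independent pool of $Nm$ samples, $m\ge2$.

**Corollary 1.** *For every channel, exact simulation is possible at a rate of at most $I(X;Y)+C/m^2+o(1)$ nats per use as $T\to\infty$. For the channel of Theorem 2, every exact prefix-free code has rate at least $I(X;Y)+1/(729m^2)$, at every $T$.*

*Proof.* For the first claim, apply (2) to $T$ independent copies of $\mathsf B(m)$. For the second, independence of the inputs gives
$$\mathbb E[\ell(M)]\ln2\ge H(M\mid W)\ge I(X^T;Y^T\mid W)\ge\sum_{i=1}^TI(X_i;Y_i\mid W).$$
Each coordinate is an exact selection scheme, so (1) and Theorem 2 apply. ∎

The polar and multilevel construction of Rowan et al. (2026, Section 4) requires only a finite index channel with iid side information. It therefore applies to the balanced scheme, and for fixed $N$ and $m$ attains the same limiting rate in $O(T\log T)$ time.

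## 5 Conclusion

With $m$ samples per input, the optimal worst-case penalty for exact simulation by selection is of order $1/m^2$. This holds for every alphabet size, and the order is attained in polynomial time. Our constant is large, so the guarantee is an improvement in order and makes no claim about performance at small $m$. The best constant, and the exact exponent for a fixed channel, remain open.

## A Proof of Results in the Main Paper

### A.1 Proof of Lemma 1

We analyze the first pass of Algorithm 1; the second is symmetric. Let $\mathcal F_t=\sigma(U^t)$ and $v_t=a_t-\nu$. The set $\mathcal A_t$ and the matrix $G_t$ are $\mathcal F_{t-1}$-measurable, and $\mathbb E[v_t\mid\mathcal F_{t-1}]=0$. Define $\mathcal A_{2n+1}$ and $G_{2n+1}$ from the final weights of the pass. A weight that leaves $[1/5,9/5]$ is never updated again, and we call it *frozen*.

**Range and mean.** We have $\|a_k\|\le1$, $\|v_t\|\le\sqrt2$ and $G_t\succeq16I$. Each update therefore has size at most $2\sqrt2/16<1/5$, and $q_k\in[0,2]$.

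The weight $q_k$ equals one through time $\max(k,n)$ and is a martingale afterwards. Hence $\mathbb E[q_k\mid\mathcal F_{\max(k,n)}]=1$. As $\mathcal H_k\subseteq\mathcal F_{\max(k,n)}$, we get $\mathbb E[q_k\mid\mathcal H_k]=1$. Both properties survive averaging the two passes.

**Few weights freeze.** Put
$$z_t=a_t^\top G_t^{-1}a_t\le\frac1{16},\qquad\Gamma=\sum_{t=n+1}^{2n}\mathbb E[z_t].$$
Centering $a_t$ gives $\mathbb E[v_t^\top G_t^{-1}v_t]\le\mathbb E[z_t]$. Also,
$$\sum_{k\in\mathcal A_t}(a_k^\top G_t^{-1}v_t)^2=v_t^\top G_t^{-1}(G_t-16I)G_t^{-1}v_t\le v_t^\top G_t^{-1}v_t.$$
By orthogonality of martingale increments, $\mathbb E\sum_k(q_k-1)^2\le4\Gamma$. The final number $F$ of frozen weights thus satisfies
$$\mathbb E[F]\le(5/4)^2\cdot4\Gamma=\tfrac{25}4\Gamma.$$

**Bounding $\Gamma$.** We obtain $G_{t+1}$ from $G_t$ by adding $a_ta_t^\top$ and then removing $a_ka_k^\top$ for each newly frozen $k$. All intermediate matrices are $\succeq16I$. We use the identity $\det(G+aa^\top)=(1+a^\top G^{-1}a)\det G$. The addition raises $\ln\det$ by $\ln(1+z_t)\ge\frac{16}{17}z_t$, and each removal lowers it by at most $1/16$. Therefore
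$$\mathbb E[\ln\det G_{2n+1}-\ln\det G_{n+1}]\ge\Big(\frac{16}{17}-\frac{25}{64}\Big)\Gamma\ge0.55\,\Gamma.\tag{5}$$

For an upper bound, note that $G_{2n+1}\preceq G_{n+1}+\sum_{t>n}a_ta_t^\top$. Concavity of $\ln\det$ bounds the left side of (5) by $n\,\mathbb E[z_{n+1}]$, because $a_{n+1},\dots,a_{2n}$ are iid and independent of $G_{n+1}$.

Let $H=16I+\sum_{k\le n+1}a_ka_k^\top$. The Sherman–Morrison formula gives $a_{n+1}^\top H^{-1}a_{n+1}=z_{n+1}/(1+z_{n+1})$. By exchangeability,
$$\mathbb E[z_{n+1}]\le\frac{17}{16}\,\mathbb E[a_{n+1}^\top H^{-1}a_{n+1}]=\frac{17}{16}\cdot\frac{\mathbb E\operatorname{tr}\big(H^{-1}(H-16I)\big)}{n+1}\le\frac{17N}{16(n+1)}.$$
Combining this with (5) yields $\Gamma\le2N$.

**The residual.** Let $D_1=\sum_{k\le n}v_k$ and $D_2=\sum_{k>n}v_k$. Initially $\sum_kq_ka_k=2n\nu+D_1+D_2$. Step $t$ changes this sum by
$$-2(G_t-16I)G_t^{-1}v_t=-2v_t+32G_t^{-1}v_t.$$
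The pass therefore ends at $2n\nu+D_1-D_2+R$, where $R=32\sum_tG_t^{-1}v_t$. The summands of $R$ are martingale differences, and $G_t^{-2}\preceq G_t^{-1}/16$, so
$$\mathbb E\|R\|^2\le64\Gamma\le128N.$$
The second pass ends at $2n\nu+D_2-D_1+R'$, with the same bound for $R'$. The average is $2n\nu+(R+R')/2$, and convexity completes the proof. ∎

### A.2 Proof of Proposition 1

Suppose that, on input $x$, a stage selects samples so that
$$\mathbb E\sum_kw_{xk}\phi(U_k)=\alpha_x\int\phi f_x\,d\mu\qquad\text{for all }\phi\ge0.\tag{6}$$
Taking $\phi=1$ shows that it makes a selection with probability $\alpha_x$. If the continuation is exact conditionally on this stage, the output has density $\alpha_xf_x+(1-\alpha_x)f_x=f_x$. By induction, it suffices to check (6) for each type of stage.

In the first stage of $\mathsf H(S)$, averaging over $\xi_x$ gives selection probabilities $\tilde w_{xk}$. By independence and (3),
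$$\mathbb E[\tilde w_{xk}\phi(U_k)]=\Big(1-\frac1L\Big)^{k-1}\frac1L\int\phi f_x\,d\mu.$$

In a round, $\chi_{xk}a_{xk}\phi(U_k)$ is $\mathcal H_k$-measurable, and $\chi_{xk}$ is independent of $U_k$. Lemma 1 and (3) give
$$\mathbb E[w_{xk}\phi(U_k)]=\frac{\Pr[\chi_{xk}=1]}{8n}\int\phi f_x\,d\mu.\tag{7}$$
Thus (6) holds in both cases.

By induction, $\mathsf H(S)$ draws at most $L+L=2L$ samples, whichever branch step 3 takes. A round draws $2Ns$ samples, so $\mathsf B(m)$ draws at most $Nm$. ∎

### A.3 Proof of Theorem 1

We first introduce a bound on the penalty that behaves well when stages are concatenated. Call $b_k(W)\ge0$ *reference weights* if
$$\mathbb E\sum_kb_k\phi(U_k)\le\int\phi\,d\mu\qquad\text{for all measurable }\phi\ge0.$$
Given such weights, define the *excess* of input $x$ by
$$e_x=\mathbb E\sum_kw_{xk}\ln\frac{w_{xk}}{b_kf_x(U_k)},$$
where terms with $w_{xk}=0$ are zero.

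**Lemma 2.** *For an exact scheme and any reference weights, $e_x\ge0$ and $\Delta\le\sum_x\pi_xe_x$.*

*Proof.* The inequality $u\ln(u/v)\ge u-v$ shows that $e_x$ is well defined and that $e_x\ge1-\int f_x\,d\mu=0$. Put $\bar w_k=\sum_x\pi_xw_{xk}$. Exactness gives
$$I(X;Y)=\mathbb E\sum_{x,k}\pi_xw_{xk}\ln\frac{f_x(U_k)}{f_\pi(U_k)}.$$
Consequently,
$$I(X;Y)+\sum_x\pi_xe_x=I(X;K\mid W)+\mathbb E\sum_k\bar w_k\ln\frac{\bar w_k}{b_kf_\pi(U_k)}.$$
By the same inequality, the last term is at least $1-\int f_\pi\,d\mu=0$. ∎

**Lemma 3.** *The scheme $\mathsf H(S)$ has reference weights with $e_x\le8$ for all $x\in S$.*

*Proof.* Consider first the scheme that draws one sample from each of $L'$ modes and lets each input select its own. Give the sample $U$ of mode $x$ the reference weight $1/(L'f_x(U))$. Then $e_x=\ln L'$. This settles $L=1$, and we proceed by induction on $L$.

Give the first-stage samples the reference weights $b_k=1/(2Lf_\nu(U_k))$, and halve the reference weights of the continuation. The result is a valid set of reference weights, with $b_kf_x(U_k)=a_{xk}/2$ in the first stage. Since $\tilde w_{xk}\le a_{xk}$,
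$$e_x\le\mathbb E\Big[A_x\ln\frac2{A_x}\Big]+(\ln2+8)\Pr[x\in S']+\ln L\cdot\Pr[|S'|>L/2].\tag{8}$$

We have $1-A_x=\prod_k(1-a_{xk})$. Hence $\Pr[x\in S']=1-\mathbb E[A_x]=(1-1/L)^L\le1/e$, and $\mathbb E|S'|\le L/e$.

Given the samples, $|S'|$ has variance at most $L/4$ and mean $g=\sum_{x\in S}\prod_k(1-a_{xk})$. Because $\sum_xa_{xk}=1$, varying one sample moves $g$ within an interval of length one. The Efron–Stein inequality gives $\operatorname{Var}(g)\le L/4$, so $\operatorname{Var}|S'|\le L/2$. By Chebyshev's inequality,
$$\Pr[|S'|>L/2]\le\frac{L/2}{(1/2-1/e)^2L^2}\le\frac{29}L.$$
The last term of (8) is therefore at most $\ln L\cdot\min(1,29/L)\le\ln29$. Using $A\ln(1/A)\le1/e$, we obtain $e_x\le\ln2+9/e+\ln29<8$. ∎

**Lemma 4.** *Let a round with parameter $s\ge14$ be followed by an independent exact scheme with excesses $e'_x$. The combined scheme has reference weights with*
$$\sum_x\pi_xe_x\le\frac{71}{s^2}+\frac45\sum_x\pi_xe'_x.$$

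*Proof.* Give the samples of the round the reference weights $b_k=q_k/(8nf_\nu(U_k))$. Since $\mathbb E[q_k\mid U_k]=1$, they contribute at most $\frac14\int\phi\,d\mu$. Multiply the reference weights of the continuation by $3/4$.

By (4), each $w_{xk}$ in the round equals either $0$ or $b_kf_x(U_k)$. These samples therefore contribute no excess, and independence gives
$$e_x=\mathbb E\Big[(1-A_x)\ln\frac{1-A_x}{3/4}\Big]+\mathbb E[1-A_x]\,e'_x.$$
Using $u\ln(u/v)\le(u-v)^2/v+(u-v)$, we get
$$e_x\le\tfrac43\,\mathbb E\big(A_x-\tfrac14\big)^2+\big(\tfrac14-\mathbb E[A_x]\big)+\mathbb E[1-A_x]\,e'_x.\tag{9}$$

We next bound the effect of the indicators $\chi_{xk}$. Let $\sigma=n\nu_x\ge s/2$, and let $B$ be the sum of $a_{xk}$ over one half. Since $2^a\le1+a$ on $[0,1]$, we have $\mathbb E[2^B]\le e^\sigma$. The probability that some $\chi_{xk}$ in this half vanishes is at most
$$\Pr[B>2\sigma-1]\le2(e/4)^\sigma\le\varepsilon,\qquad\varepsilon:=2e^{-s/6}.$$
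By (7), $\mathbb E[A_x]\ge(1-\varepsilon)/4$. For $s\ge14$, this gives $\mathbb E[1-A_x]\le4/5$.

Let $\tilde A_x=\sum_kq_ka_{xk}/(8n\nu_x)$. Then $A_x=\tilde A_x$ except with probability at most $2\varepsilon$, and $(A_x-\frac14)^2\le\frac9{16}$ always. The first two terms of (9) thus sum to at most
$$\tfrac43\,\mathbb E\big(\tilde A_x-\tfrac14\big)^2+\tfrac74\varepsilon.$$
The arithmetic–geometric mean inequality gives $\nu_x^2\ge\pi_x/N$. By Lemma 1,
$$\sum_x\pi_x\,\mathbb E\big(\tilde A_x-\tfrac14\big)^2\le\frac N{64n^2}\cdot128N=\frac2{s^2}.$$
Finally, $s^2e^{-s/6}\le144/e^2<19.5$, so $\frac8{3s^2}+\frac72e^{-s/6}\le\frac{71}{s^2}$. ∎

We now show by induction that $\mathsf B(m)$ has reference weights with $\sum_x\pi_xe_x\le C/m^2$. For $m<700$, this follows from Lemma 3, as $8\cdot700^2\le C$. For $m\ge700$, we have $s\ge14$, $s\ge m/54$ and $m-2s\ge0.96m$. Lemma 4 gives
$$\sum_x\pi_xe_x\le\frac{71\cdot54^2}{m^2}+\frac45\cdot\frac{C}{(0.96m)^2}\le\frac{2.1\cdot10^5+0.87C}{m^2}\le\frac C{m^2}.$$
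Lemma 2 then yields the bound on $\Delta$.

It remains to count operations. Each sample needs $N$ density evaluations. A pass of Algorithm 1 maintains $G_t^{-1}$ through $O(n)$ rank-one updates of cost $O(N^2)$, and makes $O(n^2)$ weight updates of cost $O(N)$. A round therefore costs $O(N^3s^2)$. The parameters $s$ sum to at most $m/2$, and the halving scheme costs $O(N^2)$. The total is $O(N^3m^2)$. ∎

### A.4 Proof of Theorem 3

**Upper bound.** Let $\nu$ be uniform on $[N]$, let $Q$ have density $f_\nu$, and put $g_x=f_x/f_\nu-1$. Each $g_x$ is bounded and has mean zero under $Q$. For a measure $\rho$, write $\rho(g)=\int g\,d\rho$.

For $j=0,\dots,N$, we construct a nonnegative random measure $\rho_j$, supported on at most $2^j$ iid draws from $Q$, with three properties:

- its total mass is bounded by a constant;
- $\mathbb E[\rho_j]=Q$;
- $\rho_j(g_x)=0$ almost surely for all $x\le j$.

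Let $\rho_0$ be the point mass at one draw. For $j\ge1$, take independent copies $\rho,\rho'$ of $\rho_{j-1}$, and put $t=\rho(g_j)$ and $t'=\rho'(g_j)$. Since $\mathbb E[t]=0$, we can define $\kappa=\mathbb E[t_+]=\mathbb E[t_-]$. If $\kappa=0$, set $\rho_j=\rho$. Otherwise set
$$\rho_j=\frac{\psi(t,t')\rho+\psi(t',t)\rho'}{2\kappa},\qquad\psi(t,t')=\begin{cases}t'_-,&t>0,\\ t'_+,&t\le0.\end{cases}$$
Checking signs shows that $\psi(t,t')t+\psi(t',t)t'=0$, so $\rho_j(g_j)=0$. The earlier constraints and boundedness are inherited. Since $\mathbb E[\psi(t,t')\mid\rho]=\kappa$, the mean is $Q$.

Write $\rho_N=\sum_k\beta_k\delta_{U_k}$, and let $B\ge2$ bound its mass. Consider a stage with
$$b_k=\frac{\beta_k}{Bf_\nu(U_k)},\qquad w_{xk}=b_kf_x(U_k).$$
Its total selection probability is $A=\rho_N(1)/B\le1$ for every $x$. It satisfies (6) with $\alpha_x=1/B$.

Follow this stage by an independent exact scheme with excesses $e'_x$, and multiply the reference weights of that scheme by $1-A$. Together with the $b_k$, these are valid reference weights, and $e_x=(1-1/B)e'_x$. Placing as many such stages as the budget allows before $\mathsf H([N])$, Lemmas 2 and 3 give
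$$\Delta_m^*\le8(1-1/B)^{\lfloor N(m-2)/2^N\rfloor}.$$

**Lower bound.** The modes are not all equal, so there are an input $x_0$ and $\epsilon>0$ such that
$$\mathcal Y_0=\{y:P_{X|Y}(x_0\mid y)\le\pi_{x_0}-\epsilon\}$$
has positive probability. By mutual absolute continuity, it has probability at least some $\theta>0$ under every mode. The event $\mathcal E$ that all $n=Nm$ samples lie in $\mathcal Y_0$ has probability at least $\theta^n$, even under adaptive sampling.

Let $D=\Pr[X=x_0\mid Y,U^n]-\Pr[X=x_0\mid Y]$. The event $\mathcal E$ is independent of $X$ and forces $Y\in\mathcal Y_0$. Hence $\mathbb E[D\mathbf 1_{\mathcal E}]\ge\epsilon\Pr[\mathcal E]$. By (1), Pinsker's inequality and Cauchy–Schwarz,
$$\Delta\ge I(X;U^n\mid Y)\ge2\,\mathbb E[D^2]\ge2\epsilon^2\Pr[\mathcal E]\ge2\epsilon^2\theta^{Nm}.\qquad∎$$

## B Lower Bound and Theoretical Comparison

We use a family of erasure channels with continuous output. Let $X$ be uniform on $[N]$, let $\delta_x\in[0,1)$, and put
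$$f_x=(1-\delta_x)\mathbf 1_{[0,1)}+\delta_x\mathbf 1_{[x,x+1)}.\tag{10}$$
Write $d(u,v)=u\ln(u/v)-u+v\ge0$.

**Lemma 5.** *For an exact selection scheme on (10), define $u_x=\Pr[Y\in[0,1)\mid X=x,U^n]$ and $c=\sum_xu_x/\sum_x(1-\delta_x)$. Then*
$$I(X;U^n\mid Y)\ge\frac1N\,\mathbb E\sum_xd\big(u_x,c(1-\delta_x)\big).$$

*Proof.* Let $\mathcal E=\{Y\in[0,1)\}$. Outside $\mathcal E$, the output determines $X$. On $\mathcal E$, the posterior of $X$ given $Y$ is $\gamma_x\propto1-\delta_x$. The posterior of $X$ given $U^n$ and $\mathcal E$ is proportional to $u_x$. Since conditioning reduces entropy and $\mathbb E[u_x]=1-\delta_x$,
$$I(X;U^n\mid Y)\ge\Pr[\mathcal E]\big(H(\gamma)-H(X\mid U^n,\mathcal E)\big)=\frac1N\,\mathbb E\sum_xu_x\ln\frac{u_x}{c(1-\delta_x)}.$$
The linear terms of $d$ sum to zero by the choice of $c$. ∎

### B.1 Proof of Theorem 2

Let $h=\lfloor N/2\rfloor\ge N/3$ and $\delta=2/(9m)$. In (10), take $\delta_x=\delta$ for $x\le h$ and $\delta_x=0$ for $x>h$.

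Call an input $x\le h$ *missing* if no sample lies in $[x,x+1)$. However its mode is chosen, each sample falls outside $[0,1)$ with probability at most $\delta$. The expected number of missing inputs is therefore at least $h-Nm\delta\ge N/9$.

Exactness forces $u_x=1$ almost surely when $x$ is missing, and also when $x>h$. Pair each missing $x$ with $x+h$. Their two terms in Lemma 5 sum to
$$d(1,c(1-\delta))+d(1,c)=c(2-\delta)-2\ln c-2-\ln(1-\delta).$$
This is minimized at $c=2/(2-\delta)$, where it equals
$$-\ln\Big(1-\frac{\delta^2}{(2-\delta)^2}\Big)\ge\frac{\delta^2}4.$$
All other terms are nonnegative. Hence $I(X;U^{Nm}\mid Y)\ge\delta^2/36=1/(729m^2)$, and (1) completes the proof. ∎

### B.2 Proof of Proposition 2

Let $n=Nm$. In the permuted scheme, the labels $Z^n$ are uniform among sequences containing each input $m$ times. Given the labels, the samples $U_k\sim f_{Z_k}$ are independent. The selection probabilities are $w_{xk}=\Pr[Z_k=x\mid U^n]/m$, and the scheme is exact (Rowan et al., 2026, Proposition 2).

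**(a)** For uniform $\nu$, each $U_k$ has marginal density $f_\nu$. Thus $b_k=1/(nf_\nu(U_k))$ are reference weights, and $b_kf_x(U_k)=\Pr[Z_k=x\mid U_k]/m$. It follows that
$$\frac1N\sum_xe_x=\frac1n\sum_k\big(H(Z_k\mid U_k)-H(Z_k\mid U^n)\big).$$
By subadditivity and memorylessness,
$$\sum_kH(Z_k\mid U^n)\ge H(Z^n)-I(Z^n;U^n)\ge H(Z^n)-\sum_kI(Z_k;U_k).$$
Using $m!\le e\sqrt m\,(m/e)^m$ and $n!\ge(n/e)^n$, we get
$$\frac1N\sum_xe_x\le\ln N-\frac{H(Z^n)}n=\frac1n\ln\frac{N^n(m!)^N}{n!}\le\frac{2+\ln m}{2m}.$$
Since every $e_x\ge0$, Lemma 2 gives the claim.

**(b)** Take $\delta_x=1/2$ for all $x$ in (10). A sample in $[x,x+1)$ reveals its label, so $1-u_x$ is the number of such samples divided by $m$. The $u_x$ are therefore iid with variance $1/(4m)$, and $c(1-\delta_x)$ is their average $\bar u$. Since $d(u,v)\ge(u-v)^2/2$ on $[0,1]^2$, Lemma 5 and (1) give
$$\Delta_m^{\rm perm}\ge\frac1{2N}\,\mathbb E\sum_x(u_x-\bar u)^2=\frac{N-1}{8Nm}\ge\frac1{16m}.$$

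**(c)** Let $N=L+1$ with $L\ge m$. For $x\le L$, let $f_x$ be uniform on $[x,x+1)$ and $\pi_x=1/(2L)$. Let $f_N$ be uniform on $[1,L+1)$ and $\pi_N=1/2$. Given $Y$, there are two equally likely inputs, so $H(X\mid Y)=\ln2$.

Call a cell $[x,x+1)$ *crowded* if it contains more than $m$ samples, which happens exactly when it contains a sample of mode $N$. If $X=N$, the output lies in a crowded cell. If $X=x\le L$, it does so with probability at most $m/L$.

From $(Y,U^n)$, we can therefore decide between the two candidates with error probability at most $m/(2L)$. By Fano's inequality and (1),
$$\Delta_m^{\rm perm}\ge\ln2-h_B\big(m/(2L)\big),$$
where $h_B$ is the binary entropy function. Letting $L\to\infty$ proves the claim. ∎
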